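# A Spectral Condition for Convergence of Modified Policy Iteration in Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

The Newton–Raphson procedure and its $m$-step modification are studied for finite two-person zero-sum discounted Markov games. Convergence from any starting point is proved when $\beta\rho_m<1$, where $\beta$ is the discount factor and $\rho_m\le\rho$ are spectral radii determined by the transition probabilities. This condition contains that of *Ohno and Zdrzałka* [9]. It holds for every $\beta<1$ if the players affect the transitions only by stopping the play independently. The condition $\beta\rho<1$ is shown to be necessary and sufficient for convergence with all rewards in two cases: for an asynchronous version with delays, under any transition law, and for the Newton–Raphson procedure itself, when the actions affect only the probability of termination.

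## 1. Introduction and Notation

This paper concerns the methods for discounted Markov games in which both players revise their strategies at once and the resulting pair is evaluated, exactly or by $m$ successive approximations. Such methods are cheap, but they may cycle. *Ohno and Zdrzałka* [9] proved their convergence under a condition on the discount factor alone, which never admits $\beta\ge\sqrt2-1$.

We replace that condition by one adapted to the transition probabilities of the given game, leaving the algorithm unchanged. Section 2 recalls the algorithms and the earlier results. In Section 3 we prove the new sufficient condition. We deduce an explicit inequality whose worst case is the inequality of [9], and convergence for all $\beta<1$ in games with independent stopping. In Section 4 we find the exact critical discount factor of each transition law for the asynchronous method. When only termination is controlled, we find it for the ordinary Newton–Raphson procedure as well.

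The state space is $S=\{1,\dots,N\}$. In state $i$ the players $P_1$ and $P_2$ choose actions $k$ and $l$ from finite sets $K_i$ and $L_i$. Then $P_2$ pays $r_i^{kl}$ to $P_1$, and the system moves to state $j$ with probability $p_{ij}^{kl}$. We allow $\sum_jp_{ij}^{kl}\le1$, the missing mass being the probability of termination. The family of vectors $p_i^{kl}=(p_{ij}^{kl})_{j\in S}$ is the *transition law*. The discount factor satisfies $0<\beta<1$.

For $v\in R^N$ let $A_i(v)$ be the matrix with entries $r_i^{kl}+\beta\,p_i^{kl}\cdot v$. For stationary mixed strategies $f=(f^i)$ and $g=(g^i)$ put

$$(L(f,g)v)(i)=(f^i)^TA_i(v)\,g^i,\qquad (Uv)(i)=\operatorname{Val}A_i(v),$$

where Val denotes the value of a matrix game. A pair $(f,g)$ is *optimal at* $v$ if $(f^i,g^i)$ is a saddle point of $A_i(v)$ for every $i$. In that case $L(f,g)v=Uv$.

We write $e=(1,\dots,1)$, $a^+=\max(a,0)$, $a\wedge b=\min(a,b)$, and $\|\cdot\|$ for the maximum norm. Inequalities between vectors, including strict ones, hold in every component. The operators $L(f,g)$ and $U$ are contractions with modulus $\beta$, and the fixed point $v_\beta$ of $U$ is the value of the game (*Shapley* [11]). Hence

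$$\|v-v_\beta\|\le\frac{\|Uv-v\|}{1-\beta}.\tag{1}$$

## 2. Algorithms and Known Conditions for Convergence

Throughout, an algorithm is said to *converge* if $v_n\to v_\beta$ for all starting data and for all choices left open in its description, including the choice among optimal pairs.

### a) Policy Iteration Method

**Algorithm B** (Newton–Raphson procedure). Given $v_0$, for $n=0,1,\dots$:

Step 1. Choose a pair $(f_{n+1},g_{n+1})$ optimal at $v_n$.

Step 2. Solve $v_{n+1}=L(f_{n+1},g_{n+1})v_{n+1}$.

This extension of *Howard's* [6] method is due to *Pollatschek and Avi-Itzhak* [10]. For laws without termination, their condition for convergence, in the form given in [9], is

$$\beta<1-\Delta,\qquad \Delta=\max_i\sum_j\Big(\max_{k,l}p_{ij}^{kl}-\min_{k,l}p_{ij}^{kl}\Big).\tag{2}$$

*Van der Wal* [12] showed that the algorithm can cycle.

### b) Modified Policy Iteration Method

**Algorithm B′.** Given $v_0$ and $m\ge1$, for $n=0,1,\dots$:

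Step 1. Choose a pair $(f_{n+1},g_{n+1})$ optimal at $v_n$.

Step 2. Put $v_{n+1}=L(f_{n+1},g_{n+1})^mUv_n=L(f_{n+1},g_{n+1})^{m+1}v_n$.

We regard Algorithm B as the case $m=\infty$. The main theorem of *Ohno and Zdrzałka* [9] states that Algorithm B′ converges if

$$1-3\beta+\beta^{m+1}+\beta^{m+2}>0.\tag{3}$$

For $m=\infty$ this reads $\beta<1/3$.

Later work reaches larger discount factors by changing the algorithm. *Filar and Tolwinski* [5] added a line search. *Badger, Huang and Petrik* [1] showed that it can fail, and proposed a safeguard based on the residual. *Bertsekas* [2] uses additional stored functions, and *Winnicki and Srikant* [15] apply $U$ sufficiently many times in each iteration. For stopping games and the related double obstacle problems, procedures of a different, monotone type are given by *Bokanowski, Maroso and Zidani* [3] and by *Le* [8]. *Ito and Kunisch* [7] study a related active set method under diagonal dominance conditions.

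### c) Asynchronous Method

**Algorithm B″.** Starting vectors $v_{-D},\dots,v_0$ are given, for some $D\ge0$. At time $n\ge0$ each state $i$ either keeps its value, so that $v_{n+1}(i)=v_n(i)$, or is updated as follows.

Step 1. Form $x(j)=v_{\sigma(n,i,j)}(j)$, $j\in S$, and choose a saddle point $(f^i,g^i)$ of $A_i(x)$.

Step 2. Form $y(j)=v_{\tau(n,i,j)}(j)$, $j\in S$, and put $v_{n+1}(i)=(f^i)^TA_i(y)g^i$.

Here $-D\le\sigma(n,i,j)\le\tau(n,i,j)\le n$. Every state is updated infinitely often, and $\sigma(n,i,j)\to\infty$ as $n\to\infty$.

If each application of $L(f,g)$ is counted as one time step, this scheme includes Algorithm B′ with finite $m$, which may vary with the iteration and with the state. It also includes Gauss–Seidel versions.

For one player, asynchronous policy iteration was analysed by *Williams and Baird* [14], who showed that it can cycle. For a linear iteration with matrix $T$, *Chazan and Miranker* [4] proved that convergence under all delays is equivalent to the spectral radius of $|T|$ being less than one. Theorem 2 below is modelled on their result. The idea of estimating the oscillation of the iterates in time, rather than their distance from the solution, also has a precedent in [14].

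## 3. Modified Policy Iteration Method: Sufficient Condition

Consider an operator $\Phi$ on nonnegative vectors, each component of which is the maximum of finitely many linear forms with nonnegative coefficients. Such an operator is monotone and positively homogeneous. Choosing one form for each component gives a *matrix of* $\Phi$. Let $\rho(\Phi)$ be the largest spectral radius of these matrices.

A *triple at state* $i$ consists of three vectors

$$q=p_i^{kl},\qquad s=p_i^{kl'},\qquad t=p_i^{k'l},$$

where $k,k'\in K_i$ and $l,l'\in L_i$ need not be distinct. Thus $s$ arises from $q$ when $P_2$ changes his action, and $t$ when $P_1$ does. Define, componentwise,

$$\gamma(q,s,t)=q+(s-q)^++(t-q)^+=\max\{q,\ s,\ t,\ s+t-q\},$$

$$c=\min\{q,s,t\},\qquad d=(q-\max\{s,t\})^+.$$

Since $s\wedge q+t\wedge q-c=\max\{s,t\}\wedge q$, we have

$$c+(s\wedge q-c)+(t\wedge q-c)+d=q,\qquad c+(s-c)+(t-c)+d=\gamma(q,s,t).\tag{4}$$

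For $w\ge0$ put

$$(\Gamma w)(i)=\max\ \gamma(q,s,t)\cdot w,\qquad \rho=\rho(\Gamma),$$

the maximum being over all triples at $i$.

For finite $m$ we use a finer operator. It acts on arrays $Z=(Z^{ab})$ of nonnegative vectors in $R^N$, whose indices $a,b$ are residues modulo $m+1$:

$$(\Gamma_mZ)^{ab}(i)=\max\Big[c\cdot Z^{a-1,b-1}+(s-c)\cdot Z^{a-1,0}+(t-c)\cdot Z^{0,b-1}+d\cdot Z^{00}\Big].\tag{5}$$

This maximum is over the triples at $i$, with the restriction that $s=q$ if $a=1$, and $t=q$ if $b=1$. Put $\rho_m=\rho(\Gamma_m)$, and let $\Gamma_\infty=\Gamma$, $\rho_\infty=\rho$. These numbers depend neither on the rewards nor on $\beta$.

The proof of convergence rests on three lemmas. The first is standard in transient dynamic programming (cf. *Veinott* [13]).

**LEMMA 1.** *Let $\lambda>0$. Then $\rho(\Phi)<\lambda$ if and only if $\Phi z<\lambda z$ for some $z>0$.*

*Proof:* If such a $z$ exists, every matrix $G$ of $\Phi$ satisfies $Gz<\lambda z$, and so has spectral radius below $\lambda$.

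Conversely, let $\rho(\Phi)<\lambda$. Each $(\lambda I-G)^{-1}$ is nonnegative, and $z_G=(\lambda I-G)^{-1}e>0$. Take $G$ for which the sum of the components of $z_G$ is largest, and take $G'$ with $G'z_G=\Phi z_G$. Then

$$(\lambda I-G')(z_{G'}-z_G)=(G'-G)z_G\ge0.$$

Hence $z_{G'}\ge z_G$, and equality holds by the choice of $G$. Thus $\Phi z_G=\lambda z_G-e$. ■

**LEMMA 2.** *Let $(f^i,g^i)$ be a saddle point of $A_i(x)$ and $(\bar f^i,\bar g^i)$ a saddle point of $A_i(x')$. For any $y,y'\in R^N$ there is a triple at $i$ such that*

$$(L(f,g)y)(i)-(L(\bar f,\bar g)y')(i)\le\beta\big[s\cdot(y-x)+q\cdot(x-x')+t\cdot(x'-y')\big].\tag{6}$$

*It can be chosen with $s=q$ if $y=x$, and with $t=q$ if $y'=x'$.*

*Proof:* Let $p(f,g)$ be the mean of $p_i^{kl}$ under $f^i$ and $g^i$. The left side of (6) equals

$$\beta p(f,g)\cdot(y-x)+\big[L(f,g)x-L(\bar f,\bar g)x'\big](i)+\beta p(\bar f,\bar g)\cdot(x'-y').$$

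By the saddle point inequalities, the middle term is at most

$$\big[L(f,\bar g)x-L(f,\bar g)x'\big](i)=\beta p(f,\bar g)\cdot(x-x').$$

The resulting bound is the expectation of the right side of (6) when $k,l,k',l'$ are drawn independently from $f^i,\bar g^i,\bar f^i,g^i$, respectively. Some choice of these actions therefore satisfies (6). If $y=x$, the right side does not depend on $l'$, and we may take $l'=l$. Likewise, if $y'=x'$ we may take $k'=k$. ■

**LEMMA 3.** *Let $q,s,t\ge0$. Suppose that $y-y'\le Z_1$, that $y-x$ and $y-x'$ are at most $Z_2$, that $x-y'$ and $x'-y'$ are at most $Z_3$, and that $x-x'\le Z_4$. Then*

$$s\cdot(y-x)+q\cdot(x-x')+t\cdot(x'-y')\le c\cdot Z_1+(s-c)\cdot Z_2+(t-c)\cdot Z_3+d\cdot Z_4 .$$

*If $Z_1=\dots=Z_4=w$, the right side is $\gamma(q,s,t)\cdot w$.*

*Proof:* Comparing the coefficients of $x,x',y,y'$ with the help of the first identity in (4), we see that the left side equals

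$$\begin{aligned}c\cdot(y-y')&+(s\wedge q-c)\cdot(y-x')+(s-q)^+\cdot(y-x)\\&+(t\wedge q-c)\cdot(x-y')+(t-q)^+\cdot(x'-y')+d\cdot(x-x').\end{aligned}$$

All six coefficient vectors are nonnegative, which gives the inequality. The last assertion is the second identity in (4). ■

**THEOREM 1.** *Let $1\le m\le\infty$. Then $\rho_m\le\rho\le3$. If*

$$\beta\rho_m<1,\tag{7}$$

*then Algorithm B′ converges for all rewards, and*

$$\limsup_{n\to\infty}\|v_n-v_\beta\|^{1/n}\le\beta\rho_m,\qquad \|v_n-v_\beta\|\le2M\beta^n\|\Gamma^ne\|,\tag{8}$$

*where $M=\max\{\|v_0\|,\ \max_{i,k,l}|r_i^{kl}|/(1-\beta)\}$.*

*Proof:* Since $\gamma(q,s,t)\le q+s+t$, we have $\Gamma e\le3e$, and so $\rho\le3$. By (4),

$$Z^{ab}\le w\ \text{ for all }a,b\quad\text{implies}\quad(\Gamma_mZ)^{ab}\le\Gamma w\ \text{ for all }a,b.\tag{9}$$

Together with Lemma 1, this gives $\rho_m\le\rho$.

The ball $\|v\|\le M$ is invariant under every $L(f,g)$ and contains its fixed point. Hence it contains all vectors computed by the algorithm.

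Let $m$ be finite. Put $y_n^a=L(f_{n+1},g_{n+1})^av_n$ for $a=0,\dots,m$, and

$$Z_n^{ab}(i)=\sup_{n',n''\ge n}\big(y_{n'}^a(i)-y_{n''}^b(i)\big)^+\le2M.$$

Let $n'\ge n+1$. Then $y_{n'}^a=L(f,g)y$ for a pair $(f,g)$ optimal at $x$, where

$$(x,y)=(y_{n'}^0,\ y_{n'}^{a-1})\ \text{ if }1\le a\le m,\qquad (x,y)=(y_{n'-1}^0,\ y_{n'-1}^m)\ \text{ if }a=0.$$

In both cases the lower indices are at least $n$. The upper index of $x$ is $0$, and that of $y$ is $a-1$ modulo $m+1$. Moreover, $y=x$ when $a=1$.

For $n''\ge n+1$, represent $y_{n''}^b$ in the same way by vectors $x',y'$. Apply Lemma 2, and then Lemma 3 with

$$Z_1=Z_n^{a-1,b-1},\quad Z_2=Z_n^{a-1,0},\quad Z_3=Z_n^{0,b-1},\quad Z_4=Z_n^{00}.$$

Taking the supremum over $n'$ and $n''$, we obtain

$$Z_{n+1}\le\beta\,\Gamma_mZ_n.\tag{10}$$

For $m=\infty$ put $Z_n(i)=\sup_{n',n''\ge n}(v_{n'}(i)-v_{n''}(i))$. Now $v_{n'}=L(f_{n'},g_{n'})y$ with $y=v_{n'}$, and the pair is optimal at $x=v_{n'-1}$. Lemmas 2 and 3 again give (10).

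Let $\rho_m<\lambda<1/\beta$. By Lemma 1 there is a positive $Z$ with $\Gamma_mZ\le\lambda Z$, and after scaling we may assume $Z_0\le Z$. By (10), $Z_n\le(\beta\lambda)^nZ$.

For finite $m$ we have $Uv_n-v_n=y_n^1-y_n^0$. For $m=\infty$ we have $\|Uv_n-v_n\|\le(1+\beta)\|v_{n+1}-v_n\|$. In either case $\|Uv_n-v_n\|\le2\|Z_n\|$. Thus (1) yields convergence and, on letting $\lambda\downarrow\rho_m$, the first estimate in (8).

Finally, by (9) and (10), every vector of $Z_n$ is at most $2M\beta^n\Gamma^ne$. This bounds $|v_n-v_{n'}|$ for all $n'\ge n$. Letting $n'\to\infty$ gives the second estimate. ■

To obtain an explicit condition, we measure the influence of each player on the transitions at state $i$ by

$$\delta_1(i)=\max_{k,k',l}\sum_j(p_{ij}^{k'l}-p_{ij}^{kl})^+,\qquad\delta_2(i)=\max_{k,l,l'}\sum_j(p_{ij}^{kl'}-p_{ij}^{kl})^+.$$

Put

$$\delta=\max_i\max\{\delta_1(i),\delta_2(i)\},\qquad\varepsilon=\max_i\min\{\delta_1(i),\delta_2(i)\}.$$

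Then $0\le\varepsilon\le\delta\le1$. The less influential player may differ from state to state.

**COROLLARY 1.** *Condition (7) holds, and Algorithm B′ converges, if*

$$1-(1+\delta+\varepsilon)\beta+\delta\varepsilon^m\beta^{m+1}+\varepsilon^{m+1}\beta^{m+2}>0,\tag{11}$$

*where the last two terms are omitted for $m=\infty$. Condition (11) coincides with (3) if $\delta=\varepsilon=1$, and admits a strictly larger range of $\beta$ otherwise. For laws without termination it is also implied by (2).*

*Proof:* For $m=\infty$ it suffices to note that $\Gamma e\le(1+\delta+\varepsilon)e$.

Let $m$ be finite, and put $h_0=0$, $h_a=1+\beta\varepsilon h_{a-1}$. Summing the geometric series shows that (11) is equivalent to

$$\beta(h_{m+1}+\delta h_m)<1.\tag{12}$$

Represent the residues by $1,\dots,m+1$, and take $Z^{ab}=h_{a\wedge b}\,e$. In (5) write

$$s-c=(s\wedge q-c)+(s-q)^+,\qquad t-c=(t\wedge q-c)+(t-q)^+.$$

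By (4), the coefficients other than $(s-q)^+$ and $(t-q)^+$ add up to $q$, so they contribute at most $h_{m+1}$. The coefficient $(s-q)^+$ vanishes if $a=1$ and multiplies $h_{a-1}e$ otherwise. The same holds for $(t-q)^+$ and $b$. Using the rearrangement inequality, we get

$$(\Gamma_mZ)^{ab}(i)\le h_{m+1}+\delta_2(i)h_{a-1}+\delta_1(i)h_{b-1}\le h_{m+1}+\delta h_m+\varepsilon h_{(a\wedge b)-1}.$$

By (12), $\beta(\Gamma_mZ)^{ab}(i)<1+\beta\varepsilon h_{(a\wedge b)-1}=Z^{ab}(i)$. Lemma 1 now gives (7).

The left side of (12) is continuous and strictly increasing in each of $\beta,\delta,\varepsilon$, and so is $(1+\delta+\varepsilon)\beta$. This proves the comparison with (3). Without termination we have $\varepsilon\le\delta\le\Delta/2$. Then (2) gives $(1+\delta+\varepsilon)\beta\le(1+\Delta)\beta<1$, which implies (11). ■

Table 1 shows some of the resulting bounds. Its first row is the result of [9].

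Table 1. Upper limits for $\beta$ given by (11), rounded down.

| $\delta$ | $\varepsilon$ | $m=1$ | $m=2$ | $m=\infty$ |
|---|---|---|---|---|
| 1 | 1 | 0.414 | 0.353 | 0.333 |
| 1 | 0.5 | 0.449 | 0.408 | 0.400 |
| 0.5 | 0.25 | 0.605 | 0.575 | 0.571 |
| 0.1 | 0.1 | 0.844 | 0.834 | 0.833 |

Theorem 1 can give much more than (11). We say that a game has *independent stopping* if

$$p_{ij}^{kl}=\varphi_{ij}^k\,\psi_{ij}^l\,\pi_{ij},\qquad 0\le\varphi_{ij}^k,\psi_{ij}^l\le1,$$

where $\pi$ is a substochastic matrix. The system then follows the chain $\pi$, and each player, independently of the other, may end the play on any transition, with a probability determined by his action.

This class includes the Dynkin games, in which each player chooses between stopping and continuing. No ordering of the rewards is assumed, so mixed strategies may be needed. Here $\delta=\varepsilon=1$ is possible.

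**COROLLARY 2.** *In a game with independent stopping, Algorithm B′ converges for every $\beta<1$ and every $1\le m\le\infty$, and $\|v_n-v_\beta\|\le2M\beta^n$.*

*Proof:* Fix a triple at $i$ and a state $j$, and write $\varphi=\varphi_{ij}^k$, $\psi=\psi_{ij}^l$. Each of $q_j,s_j,t_j$ is at most $\pi_{ij}$, and

$$s_j+t_j-q_j\le(\varphi+\psi-\varphi\psi)\pi_{ij}\le\pi_{ij}.$$

Hence $\Gamma e\le e$ and $\rho\le1$. Now apply Theorem 1. ■

## 4. Modified Policy Iteration Method: Necessity of the Condition

In this section the transition law is fixed, and we look for rewards that produce a cycle. They are supplied by the following lemma.

**LEMMA 4.** *Fix $w\ge0$, a state $i$ and actions $k,k',l,l'$. Let $(q,s,t)$ be the corresponding triple and $u=p_i^{k'l'}$. Define*

$$x(j)=\begin{cases}w(j),&s_j<q_j,\\0,&s_j\ge q_j,\end{cases}\qquad x'(j)=\begin{cases}0,&t_j<q_j,\\w(j),&t_j\ge q_j,\end{cases}$$

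*and suppose that*

$$(u-q)\cdot(x-x')\le0.\tag{13}$$

*Then for every real $\omega$ and every $\theta\in[0,1]$ there are rewards at state $i$, a saddle point $(f^i,g^i)$ of $A_i(x)$ and a saddle point $(\bar f^i,\bar g^i)$ of $A_i(x')$ such that, for all $y$,*

$$\begin{aligned}(L(f,g)y)(i)&=\omega+\beta q\cdot y+\beta\theta(s-q)\cdot(y-x),\\(L(\bar f,\bar g)y)(i)&=\omega+\beta q\cdot y+\beta\theta(t-q)\cdot(y-x').\end{aligned}\tag{14}$$

*Proof:* Put

$$r_i^{kl}=\omega,\qquad r_i^{kl'}=\omega-\beta(s-q)\cdot x,\qquad r_i^{k'l}=\omega-\beta(t-q)\cdot x'.$$

If $k'\ne k$ and $l'\ne l$, put also $r_i^{k'l'}=\omega-\beta(u-q)\cdot x'$. Restrict $A_i(x)$ and $A_i(x')$ to the rows $k,k'$ and the columns $l,l'$, and subtract from each matrix its $(k,l)$ entry. We obtain

$$\beta\begin{bmatrix}0&0\\(t-q)\cdot(x-x')&(u-q)\cdot(x-x')\end{bmatrix}\quad\text{and}\quad\beta\begin{bmatrix}0&(s-q)\cdot(x'-x)\\0&0\end{bmatrix}.$$

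The second row is absent if $k'=k$, and the second column is absent if $l'=l$.

On the box $0\le v\le w$, the point $x$ minimizes $(s-q)\cdot v$ and the point $x'$ maximizes $(t-q)\cdot v$. With (13), this shows that the first matrix is nonpositive and the second is nonnegative. In the first, row $k$ therefore forms a saddle point with any mixture of the columns. In the second, column $l$ forms a saddle point with any mixture of the rows.

Give all other rows the reward $-H$ in columns $l,l'$. Give all other columns the reward $H$ in rows $k,k'$, and set the remaining rewards to zero. For large $H$ the above pairs are saddle points of the full matrices.

Let $f^i$ be the action $k$, and let $g^i$ mix $l,l'$ with weights $1-\theta,\theta$. Let $\bar g^i$ be the action $l$, and let $\bar f^i$ mix $k,k'$ with the same weights. Then (14) holds. ■

**THEOREM 2.** *For any transition law, Algorithm B″ converges for all rewards if and only if $\beta\rho<1$. If $\beta\rho\ge1$, there are rewards and starting vectors $v_{-2},v_{-1},v_0$ admitting a run of period two in which every state is updated at every time and no delay exceeds two.*

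*Proof:* Let $\beta\rho<1$. As in Theorem 1, the iterates are bounded. Put

$$Z_n(i)=\sup_{n',n''\ge n}(v_{n'}(i)-v_{n''}(i)).$$

For each $n$ there is a time after which every current value has been produced by an update with all its indices $\sigma,\tau$ at least $n$. By Lemmas 2 and 3, $Z_{n'}\le\beta\Gamma Z_n$ for all large $n'$. Iterating this inequality and using Lemma 1, we get $Z_n\to0$. So $v_n$ has a limit $v$.

At each update, $|v_{n+1}(i)-(Ux)(i)|\le\beta\|y-x\|$, and both $x$ and $y$ tend to $v$. Therefore $v=Uv$, that is, $v=v_\beta$.

Now let $\beta\rho\ge1$. Take a matrix of $\Gamma$ with spectral radius $\rho$. By the Perron–Frobenius theorem it has an eigenvector $z\ge0$, $z\neq0$, for the eigenvalue $\rho$. Then $z\le\beta\Gamma z$.

Put $(\Pi v)(i)=\max_{k,l}p_i^{kl}\cdot v$, so that $\Pi v\le\Gamma v$ for $v\ge0$. Let $w$ be the fixed point of the contraction $v\mapsto\max\{z,\beta\Pi v\}$. Then $w\ge z$, so $w\ne0$ and $z\le\beta\Gamma w$. It follows that

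$$\beta\Pi w\le w\le\beta\Gamma w.\tag{15}$$

At each state $i$ choose a triple attaining $(\Gamma w)(i)$, and define $u,x,x'$ as in Lemma 4. Then

$$(s-q)\cdot(w-x)=(s-q)^+\cdot w,\qquad(t-q)\cdot x'=(t-q)^+\cdot w.\tag{16}$$

The vectors $(u,t,s)$ also form a triple at $i$, and $\gamma$ is symmetric in its last two arguments. Apply Lemma 3 with $u$ in place of $q$ and with $y=w$, $y'=0$. Together with (16), this gives

$$\begin{aligned}s\cdot(w-x)+u\cdot(x-x')+t\cdot x'&\le\gamma(u,s,t)\cdot w\le\gamma(q,s,t)\cdot w\\&=s\cdot(w-x)+q\cdot(x-x')+t\cdot x'.\end{aligned}$$

Thus (13) holds. By (15) there is $\theta\in[0,1]$, depending on $i$, such that

$$w(i)=\beta\big[q+\theta(s-q)^++\theta(t-q)^+\big]\cdot w.$$

Apply Lemma 4 with this $\theta$ and with $\omega=\beta\theta(t-q)^+\cdot w$. By (14) and (16),

$$(L(f,g)w)(i)=w(i),\qquad(L(\bar f,\bar g)0)(i)=0.$$

Start with $v_{-2}=v_0=0$ and $v_{-1}=w$, and take $\tau(n,i,j)=n-1$. As long as the iterates alternate between $0$ and $w$, each state can assemble either of its vectors $x,x'$ from components of $v_{n-2}$ and $v_{n-1}$. For even $n$ let it use $x$ and $(f^i,g^i)$, which gives $v_{n+1}=w$. For odd $n$ let it use $x'$ and $(\bar f^i,\bar g^i)$, which gives $v_{n+1}=0$. The alternation therefore continues for ever. ■

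For one class of laws no delays are needed. We say that *only termination is controlled* if

$$p_{ij}^{kl}=\alpha_i^{kl}\pi_{ij},\qquad0\le\alpha_i^{kl}\le1,$$

where $\pi$ is substochastic. The dependence of $\alpha_i^{kl}$ on the two actions is arbitrary. Put

$$\kappa_i=\max_{k,k',l,l'}\big(\alpha_i^{kl'}+\alpha_i^{k'l}-\alpha_i^{kl}\big).$$

Since $\kappa_i\ge\alpha_i^{kl}$ for all $k,l$, the operator $\Gamma$ is then linear, with matrix $(\kappa_i\pi_{ij})$, and $\rho$ is the spectral radius of this matrix.

**THEOREM 3.** *Suppose that only termination is controlled.*

*(i) Algorithm B converges for all rewards if and only if $\beta\rho<1$.*

*(ii) If $\beta\rho<1$, Algorithm B′ converges for all rewards and all $m$. If $\beta\rho>1$, then for every sufficiently large finite $m$ there are rewards for which it has a run of period two.*

*Proof:* The assertions of convergence follow from Theorem 1. Let $\beta\rho\ge1$.

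The matrix $\Gamma$ has a communicating class $S_0$ whose diagonal block has spectral radius $\rho$. Set all rewards outside $S_0$ to zero, and take $v_0=0$. A state outside $S_0$ that can be reached from $S_0$ never leads back to it, so its value stays zero in every iteration. We may therefore restrict the game to $S_0$ and assume that $\Gamma$ is irreducible.

At each state choose $k,k',l,l'$ attaining $\kappa_i$. From $\kappa_i\ge\alpha_i^{k'l}$ and $\kappa_i\ge\alpha_i^{kl'}$ we get $s\ge q$ and $t\ge q$. Interchanging $(k,l)$ and $(k',l')$ in the definition of $\kappa_i$, we get $u\ge q$. Thus, for every $w\ge0$, Lemma 4 applies at every state with $x=0$ and $x'=w$.

Use the same $\theta$ at all states. Let $F_\theta$ and $\bar F_\theta$ be the matrices with rows $\beta[q+\theta(s-q)]$ and $\beta[q+\theta(t-q)]$. Their norms are at most $\beta$. Given any vector $\omega\in R^N$, Lemma 4 provides rewards, a pair optimal at $0$ and a pair optimal at $w$, whose operators are

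$$y\mapsto\omega+F_\theta y\qquad\text{and}\qquad y\mapsto\omega+F_0w+\bar F_\theta(y-w).$$

Put $W=\sum_{a=0}^mF_\theta^a$ and $\bar W=\sum_{a=0}^m\bar F_\theta^a$. One iteration of the algorithm takes $0$ to $W\omega$, and takes $w$ to $w+\bar W(\omega+F_0w-w)$.

We have $W^{-1}=(I-F_\theta)(I-F_\theta^{m+1})^{-1}$, and similarly for $\bar W$; the second factor is absent if $m=\infty$. Choose $\omega=W^{-1}w$. We then obtain the cycle $0,w,0,\dots$, provided that $w>0$ and

$$G_{\theta,m}w=w,\qquad\text{where }\ G_{\theta,m}=2I-W^{-1}-\bar W^{-1}-F_0.\tag{17}$$

For $m=\infty$,

$$G_{\theta,\infty}=F_\theta+\bar F_\theta-F_0=(1-\theta)F_0+\theta\beta\Gamma.$$

This matrix is nonnegative, and it is irreducible for $\theta>0$. Its spectral radius is continuous in $\theta$, is at most $\beta<1$ at $\theta=0$, and equals $\beta\rho\ge1$ at $\theta=1$. So it equals one for some $\theta\in(0,1]$, and the Perron vector solves (17). This proves (i).

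Finally, let $\beta\rho>1$, and fix $\theta_0\in(0,1)$ at which the spectral radius of $G_{\theta_0,\infty}$ is less than one. Consider the real matrices that have a unique eigenvalue of largest real part, this eigenvalue being algebraically simple, real, and having a positive eigenvector. They form an open set, on which that eigenvalue is continuous. By the Perron–Frobenius theorem, this set contains the compact family $\{G_{\theta,\infty}:\theta_0\le\theta\le1\}$.

As $m\to\infty$, $G_{\theta,m}\to G_{\theta,\infty}$ uniformly in $\theta$. For large $m$ the matrices $G_{\theta,m}$, $\theta_0\le\theta\le1$, therefore belong to the same open set. Their distinguished eigenvalue is below one at $\theta_0$ and above one at $\theta=1$. At an intermediate $\theta$ it equals one, and (17) has a positive solution. ■

As an example, take two games with a single state, in which the probabilities of continuing are

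$$\begin{bmatrix}1&1/3\\1&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&1/3\\1/3&1/3\end{bmatrix}.$$

The same two probabilities occur in both laws, and both have $\delta=\varepsilon=2/3$. For the first, $\rho=5/3$, so the Newton–Raphson procedure converges for all rewards exactly when $\beta<3/5$. For the second, $\rho=1$, and it converges for every $\beta<1$. Condition (3) gives $\beta<1/3$ in both cases.

## 5. Remarks

Condition (7) can be checked before the game is solved. By Lemma 1, it is equivalent to the existence of $Z\ge0$ such that every component of $Z-\beta\Gamma_mZ$ is at least one. This is a system of linear inequalities. For the condition $\beta\rho<1$, it has $N$ unknowns and, apart from nonnegativity, at most $\sum_i|K_i|^2|L_i|^2$ constraints.

By Theorem 2, the laws for which the asynchronous method converges for all rewards and all $\beta<1$ are precisely those with $\rho\le1$. They include all games with independent stopping.

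For the synchronous algorithms and a general law, (7) is only sufficient. For instance, a one-player problem can have $\rho=2$, although Howard's method converges for every $\beta<1$. We have not determined the exact critical discount factor of a given law for a fixed finite $m$.

The cycles of Section 4 use the freedom, present in the definition of the algorithms, to choose any saddle point in Step 1. We make no claim of necessity for a version with a prescribed tie-breaking rule. The convergence results hold for every such rule.
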